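\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{The Scalar Linear System Is Least Favorable\\ for Single Trajectory Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well risk-controlling prediction sets (RCPS) can be calibrated on one trajectory of a contractive system with Gaussian noise. First, we show that one example is the exact worst case. Among all nonlinear $\rho$-contractive systems, in every dimension, the visits to arbitrary sets are dominated in supermodular order by the visits of the scalar system $u_t=\rho u_{t-1}+g_t$ to half-lines. This extends Borell's noise stability theorem to nonlinear, nonreversible dynamics. Next, we derive matching upper and lower bounds for calibration. When the labels do not feed back into the state, we obtain an exact formula for the trajectory length needed to certify risk $\varepsilon$. We also show that the minimax calibration error is that of $T/\tau$ independent samples, where $\tau=1+1/((1-\rho)\log(1/\varepsilon))$. The cost of dependence therefore shrinks with the risk tolerance, which cannot be deduced from a mixing rate or a spectral gap.
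\end{abstract}

\section{Introduction}

Before a learned model is used inside a safety-critical controller, one needs to know how often its errors are large. Conformal prediction answers this by calibrating the radius of a prediction set on held-out data. For independent and identically distributed (iid) data, the limits of calibration are known exactly, because Bernoulli losses are the least favorable ones \cite{hoeffding}. In particular, $T$ samples can certify risk $\varepsilon$ with confidence $1-\delta$ if and only if $(1-\varepsilon)^T\le\delta$. This is Wilks' formula \cite{wilks,vovk}.

Lee and Matni \cite{lee} study risk-controlling prediction sets (RCPS) \cite{bates} when the calibration data form a single trajectory. Their running example is a stable linear time-invariant (LTI) system with Gaussian noise and decay rate $\rho$. For this example, their blocking argument bounds the excess risk by $((1-\rho)T)^{-1/2}$ times logarithmic factors. They note that the argument extends to nonlinear contractive systems, though without closed-form constants. They also suggest that controlling the stationary risk may be as easy as it is with iid data. They prove no lower bound.

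We settle how far these guarantees can be improved for contractive systems with Gaussian noise. The scalar case of their running example turns out to play the role that the Bernoulli distribution plays for iid data. We make two contributions.
\begin{itemize}
\item Section~\ref{sec:least} proves that no nonlinearity, state dimension, or blackbox model makes prediction errors cluster more than they can for the scalar LTI system. The comparison holds at every trajectory length and loses no constant. See Theorem~\ref{thm:compare} and Corollary~\ref{cor:risk}.
\item Section~\ref{sec:minimax} proves lower bounds against all calibration procedures and shows that RCPS attains them. Theorem~\ref{thm:wilks} is the analog of Wilks' formula. Theorem~\ref{thm:rate} gives the minimax calibration error, up to universal constants, as
\begin{equation}\label{eq:rate}
\gamma_0:=\sqrt{\frac{\varepsilon\,\tau\log(1/\delta)}{T}},\qquad
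\tau:=1+\frac{1}{(1-\rho)\log(1/\varepsilon)} .
\end{equation}
Thus one trajectory is as useful as an iid sample, up to constants, exactly when $(1-\rho)\log(1/\varepsilon)$ is bounded away from zero.
\end{itemize}

\subsection{Related Work}

\paragraph{Calibration with dependent data.}
Split conformal prediction has been analyzed under $\beta$-mixing \cite{oliveira}, through the mixing time of a Markov chain \cite{zheng}, and through functional dependence together with regularity of the scores \cite{zhai}. Barber and Pananjady \cite{barber} characterize its loss of marginal coverage over stationary $\beta$-mixing processes. We consider training-conditional guarantees, as in \cite{lee}, for which the sharpest general tools are Markov chain concentration inequalities. For a reversible chain with spectral gap $1-\rho$, Bernstein's inequality \cite{paulin} gives \eqref{eq:rate} with $1/(1-\rho)$ in place of $\tau$, and Le\'on and Perron \cite{leon} show that two-state chains are extremal for Hoeffding-type bounds. We show after Theorem~\ref{thm:wilks} that the factor $\tau$ is unattainable under such hypotheses.

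The time scale $\tau$ is the classical duration of a high Gaussian excursion \cite{pickands}. The use of log-Sobolev inequalities to sharpen Bernstein bounds for reversible processes appears in \cite{gao}. Our contribution is that this scale governs every contractive Gaussian system and every procedure.

\paragraph{Gaussian comparison inequalities.}
Borell \cite{borell} proved that half-spaces are extremal for the noise stability and exit times of the Ornstein--Uhlenbeck process. Versions with many times or supermodular integrands appear in \cite{burchard1,burchard2,neeman}. These works cover the linear, isotropic setting, and we claim no novelty for Theorem~\ref{thm:compare} when $f(x)=\rho x$. Curvature bounds yield isoperimetric and exit time comparisons for reversible diffusions \cite{bakry,colladay}. Pham, Mallein and Slotine \cite{pham} bound containment probabilities of nonlinear diffusions by comparison under a dominance condition on the drift. General supermodular comparisons of Markov chains \cite{ansari} assume real-valued states and stochastic monotonicity. To our knowledge, no earlier comparison covers arbitrary sets under nonlinear, nonreversible dynamics.

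Our proof follows the semigroup interpolation method of \cite{bakry,mossel,neeman}. It also uses a Gaussian shift argument known in differential privacy \cite{bok}. The new step is Proposition~\ref{prop:step}, whose form allows it to be iterated through arbitrary Lipschitz maps.

\section{Problem Formulation}

Consider states generated by
\begin{equation}\label{eq:model}
x_t=f(x_{t-1})+w_t,\qquad \|f(x)-f(x')\|\le\rho\|x-x'\|,
\end{equation}
with iid noise $w_t\sim N(0,I_d)$. Unless stated otherwise, $\rho\in(0,1)$ and the state follows its unique stationary distribution $\Pi$. Each state has a label $y_t$, whose conditional law given $(x_{1:t},y_{1:t-1})$ is a fixed kernel evaluated at $x_t$.

We call the labels \emph{exogenous} if, given $x_{1:T}$, they are independent draws from this kernel. An example is the regression model $y_t=f_\star(x_t)+v_t$ of \cite{lee}, with iid label noise independent of the states. The \emph{autonomous} labels $y_t=x_{t+1}$ are also allowed, but they are not exogenous.

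A blackbox model supplies nested prediction sets $C_\lambda(x)$ for $\lambda\ge0$, with losses $\ell_\lambda(x,y)=\ell(y,C_\lambda(x))\in[0,1]$. We assume that $\lambda\mapsto\ell_\lambda(x,y)$ is nonincreasing, right-continuous, and eventually zero. In $(x,y)$ we assume only measurability. An \emph{instance} is a choice of $d$, $f$, labels, and losses. Its risk is $R(\lambda)=\E\,\ell_\lambda(x_1,y_1)$.

Fix weights $\omega_t\ge0$ that sum to one. For a measurable $\psi$ with values in $[0,1]$, write
\[
L_\psi=\sum_{t=1}^T\omega_t\psi(x_t,y_t),\qquad \E\psi=\E\psi(x_1,y_1).
\]
The empirical risk is $\hat R(\lambda)=L_{\ell_\lambda}$. At level $\alpha\ge 0$, the RCPS rule of \cite{lee} selects
\[
\hat\lambda_\alpha=\inf\{\lambda\ge0:\hat R(\lambda)\le\alpha\}.
\]
Our lower bounds apply to every \emph{procedure}, meaning a possibly randomized map from $(x_t,y_t)_{t\le T}$ to a finite radius $\hat\lambda$. A procedure may know everything about the instance except the label kernel.

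Stationarity is only a convenience. Start \eqref{eq:model} at a fixed $x_0$, and run a stationary copy with the same noise for $k-1$ steps. Comparing the two Gaussian laws at step $k$ gives
\begin{equation}\label{eq:burnin}
\|\mathrm{Law}(x_k)-\Pi\|_{\mathrm{TV}}\le\rho^k\,\E_{x\sim\Pi}\|x_0-x\|/\sqrt{2\pi}.
\end{equation}
For exogenous or autonomous labels, calibrating from time $k$ onward adds at most this amount to each failure probability below.

\subsection{Notation}
The standard normal distribution function and density are $\Phi$ and $\varphi$, and $z_p=\Phi^{-1}(1-p)$. Vectors carry the Euclidean norm and matrices the operator norm. The variables $W\sim N(0,I_d)$ and $g,g_t,\zeta\sim N(0,1)$ are independent of everything else.

\section{Least Favorable Dynamics for Risk-Controlling Prediction Sets}\label{sec:least}

This section compares an arbitrary system with the scalar LTI system. We first prove the comparison for one step of the dynamics, and then iterate it.

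\subsection{Preliminaries}

\begin{definition}[Supermodular function]
A function $F:\{0,1\}^n\to\R$ is supermodular if $F(e\vee e')+F(e\wedge e')\ge F(e)+F(e')$ for all $e,e'$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. For $y\in\R^n$, we write $\tilde F(y)=F(\ind\{y_1>0\},\dots,\ind\{y_n>0\})$.
\end{definition}

Examples are $\pm e_t$ and $\chi(\sum_t\omega_te_t)$ with $\chi$ convex. The extremal system is the following one.

\begin{example}[Scalar LTI]\label{ex:lti}
Let $u_t=\rho u_{t-1}+g_t$ and $\xi_t=u_t/\sqrt{\operatorname{Var}u_t}$. In the stationary case, $\xi$ is a centered Gaussian process with $\E\xi_s\xi_t=\rho^{|s-t|}$, and we define
\[
N_p=\sum_{t=1}^T\omega_t\ind\{\xi_t>z_p\},\qquad q_T(p)=\PP\Big(\max_{t\le T}\xi_t\le z_p\Big).
\]
Thus $N_p$ is the empirical risk of a model that errs exactly on a half-line of probability $p$.
\end{example}

\begin{proposition}[Gaussian smoothing, cf.\ \cite{bakry,bok}]\label{prop:smooth}
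Let $h:\R^d\to\R$ be $1$-Lipschitz and let $c>0$. For $s\ge0$, define $h^s$ by
\[
\Phi\Big(\frac{h^s(x)}{\sqrt{c+s}}\Big)=\E\,\Phi\Big(\frac{h(x+\sqrt sW)}{\sqrt c}\Big).
\]
Then $h^s$ is $1$-Lipschitz. It is continuous in $(s,x)$ and smooth for $s>0$, where it satisfies
\begin{equation}\label{eq:pde}
\partial_sh^s-\tfrac12\Delta h^s=\frac{(1-\|\nabla h^s\|^2)\,h^s}{2(c+s)}.
\end{equation}
\end{proposition}

\begin{proof}
The expectation solves the heat equation $\partial_s=\frac12\Delta$ with bounded continuous initial data, and it lies in $(0,1)$. This gives the regularity, and the chain rule gives \eqref{eq:pde}.

The expectation is also the standard Gaussian measure of
\[
E_x=\{(W,\zeta):h(x+\sqrt sW)+\sqrt c\,\zeta>0\}.
\]
Given $x'$, set $v=\big(\sqrt s\,(x-x'),\,\sqrt c\,\|x-x'\|\big)/(c+s)$. Since $h$ is $1$-Lipschitz, $E_x+v\subseteq E_{x'}$. By the Neyman--Pearson lemma, translating a set by $v$ lowers $\Phi^{-1}$ of its Gaussian measure by at most $\|v\|=\|x-x'\|/\sqrt{c+s}$. Hence $h^s(x')\ge h^s(x)-\|x-x'\|$.
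\end{proof}

The next proposition replaces many Lipschitz functions of a Gaussian vector by shifts of one common Gaussian variable.

\begin{proposition}[One-step comparison]\label{prop:step}
Let $G\sim N(0,V)$ in $\R^n$, where $V$ is positive definite and $V_{ij}\le V_{ii}$ for all $i,j$. Let $h_1,\dots,h_n:\R^d\to\R$ be $1$-Lipschitz, and define $h_i^s$ by Proposition~\ref{prop:smooth} with $c=V_{ii}$. Then for every supermodular $F$, every $x$, and every $s>0$,
\[
\E\tilde F\big((h_i(x+\sqrt sW)+G_i)_{i\le n}\big)\le
\E\tilde F\big((h_i^s(x)+\sqrt s\,g+G_i)_{i\le n}\big).
\]
\end{proposition}

\begin{proof}
Let $J(s,y)=\E\tilde F((y_i+\sqrt s\,g+G_i)_i)$. This is the convolution of $\tilde F$ with a Gaussian density of covariance $V^s_{ij}=V_{ij}+s$, so it is bounded and smooth. Write $J_i$ and $J_{ij}$ for its derivatives in $y$. We claim that
\begin{equation}\label{eq:facts}
\partial_sJ=\tfrac12\sum_{i,j}J_{ij},\qquad
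y_iJ_i=-\sum_jV^s_{ij}J_{ij},\qquad
J_{ij}\ge0\quad(i\ne j).
\end{equation}
By the heat equation for Gaussian densities, moving the covariance in direction $\dot V$ changes $J$ at rate $\frac12\sum_{j,k}\dot V_{jk}J_{jk}$. This gives the first identity. Next, $\tilde F$ depends only on signs, so $J$ is unchanged when both $y_i$ and the $i$th Gaussian coordinate are multiplied by $r>0$. Differentiating at $r=1$ gives the second identity. Finally, $\tilde F$ is supermodular on $\R^n$, and so is any average of its translates. This gives the inequality.

Set $U(s,x)=J(s,h_1^s(x),\dots,h_n^s(x))$ and $\kappa_i=1-\|\nabla h_i^s\|^2$. Proposition~\ref{prop:smooth} gives $\kappa_i\ge0$. By the chain rule, \eqref{eq:pde}, and the first identity in \eqref{eq:facts},
\[
\partial_sU-\tfrac12\Delta U=\tfrac12\sum_{i,j}J_{ij}\big(1-\langle\nabla h_i^s,\nabla h_j^s\rangle\big)+\sum_i\frac{\kappa_ih_i^sJ_i}{2V_{ii}^s}.
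\]
Substitute $1-\langle\nabla h_i^s,\nabla h_j^s\rangle=\frac12(\kappa_i+\kappa_j+\|\nabla h_i^s-\nabla h_j^s\|^2)$ and the second identity in \eqref{eq:facts}. The diagonal terms cancel, leaving
\[
\partial_sU-\tfrac12\Delta U=\tfrac12\sum_{i\ne j}J_{ij}\left[\kappa_i\Big(1-\frac{V^s_{ij}}{V^s_{ii}}\Big)+\tfrac12\|\nabla h_i^s-\nabla h_j^s\|^2\right]\ge0 .
\]
Let $\beta$ be a Brownian motion in $\R^d$. By It\^o's formula, $U(s-r,x+\beta_r)$ is a bounded local supermartingale on $0\le r<s$, and hence a supermartingale. Letting $r\uparrow s$ gives $\E U(0,x+\sqrt sW)\le U(s,x)$, which is the claim.
\end{proof}

We also record the monotonicity argument of \cite{bates}, which removes the dependence of the radius on the data.

\begin{proposition}[Reduction to a fixed loss]\label{prop:fixed}
For $\alpha\ge0$ and $p\in(0,1)$,
\begin{align*}
\PP\big(R(\hat\lambda_\alpha)>p\big)&\le\sup_{\E\psi=p}\PP(L_\psi\le\alpha),\\
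\PP\big(R(\lambda)<p\text{ for some }\lambda<\hat\lambda_\alpha\big)&\le\sup_{\E\psi<p}\PP(L_\psi>\alpha).
\end{align*}
\end{proposition}

\begin{proof}
Right-continuity gives $\hat R(\hat\lambda_\alpha)\le\alpha$. So the first event lies in the union of the events $\{\hat R(\lambda)\le\alpha\}$ over all $\lambda$ with $R(\lambda)>p$. These events are nested, so the probability of their union is the supremum of their probabilities. Each implies $L_\psi\le\alpha$ for $\psi=p\,\ell_\lambda/R(\lambda)$. Likewise, the second event lies in the nested union of $\{\hat R(\lambda)>\alpha\}$ over all $\lambda$ with $R(\lambda)<p$.
\end{proof}

\subsection{Results}

\begin{theorem}[The scalar LTI system is least favorable]\label{thm:compare}
Let $x_t$ follow \eqref{eq:model} and let $\xi_t$ be as in Example~\ref{ex:lti}. Assume one of the following.
\begin{enumerate}
\item[(i)] $\rho\in(0,1)$ and both systems are stationary.
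\item[(ii)] $\rho>0$ is arbitrary, $x_0$ is deterministic, and $u_0=0$. In this case $f$ may vary with time.
\end{enumerate}
Let $p_1,\dots,p_T:\R^d\to[0,1]$ be measurable. Given $x_{1:T}$, draw independent $e_t\sim\mathrm{Bernoulli}(p_t(x_t))$. Set $e_t^*=\ind\{\xi_t>z_{\E e_t}\}$. Then every supermodular $F$ satisfies
\[
\E F(e_1,\dots,e_T)\le\E F(e_1^*,\dots,e_T^*).
\]
\end{theorem}

When the $p_t$ are indicators, $e_t$ records a visit to an arbitrary set, and $e_t^*$ records a visit to a half-line of equal probability. The bound is attained by Example~\ref{ex:lti}, so it cannot be improved for any $T$, $\rho$, or $F$. Borell's two-set inequality is the stationary case with $T=2$, $f(x)=\rho x$, and $F(e)=e_1e_2$. Case (ii) includes marginally stable and explosive dynamics.

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
We begin with case (ii). After replacing $x_t$ by $\rho^{-t}x_t$, the dynamics read $x_t=f_t(x_{t-1})+\sqrt{s_t}\,w_t$, where $f_t$ is $1$-Lipschitz and $s_t=\rho^{-2t}$. The scalar system becomes the random walk $B_t=\sum_{k\le t}\sqrt{s_k}\,g_k$.

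\emph{Step 1: iteration.} Fix $\eta>0$ and $1$-Lipschitz functions $h_1,\dots,h_T$. Let $\zeta_1,\dots,\zeta_T$ be fresh independent standard normal variables. We claim that, for any positive $s_1,\dots,s_T$, there are $1$-Lipschitz functions $b_1,\dots,b_T$ such that
\begin{equation}\label{eq:induct}
\E\tilde F\big((h_t(x_t)+\sqrt\eta\,\zeta_t)_t\big)\le\E\tilde F\big((b_t(x_0)+B_t+\sqrt\eta\,\zeta_t)_t\big)
\end{equation}
for every $x_0$ and every supermodular $F$.

We use induction on $T$, the case $T=0$ being trivial. Condition on $(x_1,\zeta_1)$. This fixes the first argument of $F$ and leaves a supermodular function of the others. The induction hypothesis for times $2,\dots,T$ supplies $1$-Lipschitz functions $a_2,\dots,a_T$, which do not depend on $F$. With $a_1=h_1$, the left side of \eqref{eq:induct} is therefore at most
\[
\E\tilde F\big((a_t(x_1)+G_t)_t\big),\qquad G_t=B_t-B_1+\sqrt\eta\,\zeta_t .
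\]
The vector $G$ is independent of $x_1$. Its covariance
\[
V_{ij}=\sum_{k=2}^{\min(i,j)}s_k+\eta\ind\{i=j\}
\]
is positive definite and satisfies $V_{ij}\le V_{ii}$. Since $x_1=f_1(x_0)+\sqrt{s_1}\,w_1$, Proposition~\ref{prop:step} gives \eqref{eq:induct} with $b_t=a_t^{s_1}\circ f_1$. These functions are $1$-Lipschitz by Proposition~\ref{prop:smooth}.

\emph{Step 2: removing the smoothing.} Suppose that $p_t=\Phi\circ r_t$ with $r_t$ Lipschitz. For small $\eta$, the functions $h_t=\sqrt\eta\,r_t$ are $1$-Lipschitz, and the left side of \eqref{eq:induct} equals $\E F(e)$. Taking $F=\pm e_t$ shows that the $t$th indicator on the right has mean $\E e_t$.

The law of a thresholded Gaussian vector depends continuously on its correlation matrix and its marginal probabilities. As $\eta\to0$, the correlation matrix on the right of \eqref{eq:induct} tends to that of $\xi_{1:T}$. Hence the right side tends to $\E F(e^*)$.

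Every measurable $p_t$ is a limit of functions $\Phi\circ r_t$ in $L^1(\mathrm{Law}(x_t))$. Both $\E F(e)$ and $\E F(e^*)$ are continuous under this limit, which proves case (ii).

\emph{Step 3: stationarity.} Start both systems from zero at time $-k$, apply case (ii), and let $k\to\infty$. By \eqref{eq:burnin}, the law of $x_{1:T}$ converges in total variation to the stationary one. The correlations of $\xi_{1:T}$ converge to $\rho^{|s-t|}$. This proves case (i).
\end{proof}

We now apply the comparison to empirical risks.

\begin{corollary}[Worst-case empirical risk]\label{cor:risk}
Fix an instance, weights $\omega$, and a function $\psi$ with $\E\psi=p$.
\begin{enumerate}
\item[(a)] For exogenous labels, $\E\chi(L_\psi)\le\E\chi(N_p)$ for every convex $\chi$.
\item[(b)] For general labels, including autonomous ones, $\E e^{\theta L_\psi}\le(\E e^{2\theta N_p})^{1/2}$ for every $\theta\in\R$.
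\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Write $\psi_t=\psi(x_t,y_t)$ and $\bar\psi(x_t)=\E[\psi_t\mid x_t]$.

(a) Given the data, draw independent $e_t\sim\mathrm{Bernoulli}(\psi_t)$. Jensen's inequality gives $\E\chi(L_\psi)\le\E\chi(\sum_t\omega_te_t)$. Given $x_{1:T}$, the $e_t$ are independent with means $\bar\psi(x_t)$, so Theorem~\ref{thm:compare} applies.

(b) We use de la Pe\~na's decoupling argument \cite{pena}. Let $m_t=\E[e^{2\theta\omega_t\psi_t}\mid x_{1:t},y_{1:t-1}]$. The product $\prod_te^{2\theta\omega_t\psi_t}/m_t$ has mean one. The Cauchy--Schwarz inequality and convexity of the exponential then give
\[
\big(\E e^{\theta L_\psi}\big)^2\le\E\prod_tm_t\le\E\prod_t\big(1+(e^{2\theta\omega_t}-1)\bar\psi(x_t)\big).
\]
The last expression is $\E\exp(2\theta\sum_t\omega_te_t)$ for the variables of Theorem~\ref{thm:compare} with $p_t=\bar\psi$.
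\end{proof}

For exogenous labels and $\alpha<\varepsilon$, Proposition~\ref{prop:fixed}, Markov's inequality, and part (a) yield
\[
\PP\big(R(\hat\lambda_\alpha)>\varepsilon\big)\le\inf_{r>\alpha}\frac{\E(r-N_\varepsilon)_+}{r-\alpha}.
\]
This is the single trajectory counterpart of the Bentkus bound used in \cite{bates}. The right side depends only on the scalar system, so $\alpha$ and the weights can be chosen knowing nothing but $\rho$.

The LTI systems of \cite{lee} need not be contractive in the Euclidean norm. They are nevertheless covered.

\begin{example}[Strictly stable LTI]
Let $x_t=Ax_{t-1}+w_t$ be stationary, where $A\ne0$ has spectral radius below one. Its covariance solves $\Sigma=A\Sigma A^\top+I$. The matrix $\tilde A=\Sigma^{-1/2}A\Sigma^{1/2}$ satisfies $\tilde A\tilde A^\top=I-\Sigma^{-1}$, so its norm is
\[
\rho:=(1-1/\|\Sigma\|)^{1/2}.
\]
By Egerv\'ary's dilation theorem \cite{egervary}, there is a larger orthogonal matrix $O$ such that $O^k$ has upper left block $(\tilde A/\rho)^k$ for $0\le k\le T$. Take the stationary system with $f(x)=\rho Ox$, and multiply its first $d$ coordinates by $\sqrt{1-\rho^2}\,\Sigma^{1/2}$. The result has autocovariances $A^k\Sigma$ for $k\le T$, and hence has the law of $x_{1:T}$. Theorem~\ref{thm:compare}(i) and all upper bounds derived from it therefore hold with this $\rho$.
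\end{example}

\section{Minimax Risk-Controlling Prediction Sets}\label{sec:minimax}

We now show that no procedure improves on the guarantees that Theorem~\ref{thm:compare} gives for RCPS. Throughout this section, $\omega_t=1/T$ and $\xi$ is stationary.

\subsection{Preliminaries}

We need two estimates for the scalar system. Together they say that its visits to a half-line of probability $\varepsilon$ come in clusters of size about $\tau$.

\begin{proposition}[Exponential moments]\label{prop:mgf}
Let $p\in(0,1)$ and $M=6/((1-\rho)\log(1/p))$. If $a\ge-1$ and $|a|M\le1/2$, then
\[
\E\prod_{t=1}^T\big(1+a\ind\{\xi_t>z_p\}\big)\le\exp\big(Tp(a+2Ma^2)\big).
\]
\end{proposition}

\begin{proof}
Work in $L^2$ of the standard Gaussian measure, with orthonormal Hermite basis $(H_k)$. The transition operator $Q$ of $\xi$ satisfies $QH_k=\rho^kH_k$. Let $A=(z_p,\infty)$. The expectation equals $\langle1,\mathcal K^T1\rangle$, where $\mathcal K=Q^{1/2}(1+a\ind_A)Q^{1/2}$ is positive semidefinite. It suffices to prove $\langle h,\mathcal Kh\rangle\le1+ap+2Ma^2p$ for every unit vector $h=\sum_kc_kH_k$.

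Write $Q^{1/2}h=c_0+v$ and $\mathcal E=\sum_k(1-\rho^k)c_k^2$. Then
\begin{equation}\label{eq:rayleigh}
\langle h,\mathcal Kh\rangle=1-\mathcal E+ap+a\Big(2c_0\langle\ind_A,v\rangle+\|\ind_Av\|_2^2-p(1-c_0^2)\Big).
\end{equation}
Put $\Lambda=\log(1/p)$. Split $v=v'+v''$ and $\mathcal E=\mathcal E'+\mathcal E''$ into the degrees $k\le\Lambda/4$ and $k>\Lambda/4$.

Gaussian hypercontractivity states that $\|P\|_4\le3^{k/2}\|P\|_2$ for polynomials $P$ of degree at most $k$ \cite[Chapter 5]{janson}. With the Cauchy--Schwarz inequality, it gives
\[
\|\ind_Av'\|_2^2\le\sqrt p\;3^{\Lambda/4}\|v'\|_2^2\le e^{-\Lambda/5}\frac{\mathcal E'}{1-\rho}\le\frac{2\mathcal E'}{(1-\rho)\Lambda}.
\]
For the high degrees, $k(1-\rho)\rho^k\le1-\rho^k$ gives $\|v''\|_2^2\le4\mathcal E''/((1-\rho)\Lambda)$. Since $(\sqrt{2\mathcal E'}+\sqrt{4\mathcal E''})^2\le6\mathcal E$, we obtain
\[
\|\ind_Av\|_2^2\le M\mathcal E,\qquad |\langle\ind_A,v\rangle|\le\sqrt{pM\mathcal E}.
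\]
Also $0\le p(1-c_0^2)\le p\mathcal E/(1-\rho)\le M\mathcal E$, because $p\Lambda\le1$. The bracket in \eqref{eq:rayleigh} is therefore at most $2\sqrt{pM\mathcal E}+M\mathcal E$ in absolute value. Using $|a|M\le1/2$,
\[
\langle h,\mathcal Kh\rangle\le1+ap+2|a|\sqrt{pM\mathcal E}-\mathcal E/2\le1+ap+2Ma^2p.\qedhere
\]
\end{proof}

\begin{proposition}[Clustering]\label{prop:cluster}
Let $\varepsilon\le1/20$, $z=z_\varepsilon$, and $m=\lceil1/((1-\rho)z^2)\rceil$. Then $m\ge\tau/3$, $(m-1)(1-\rho)\le1$, and $\PP(\max_{t\le m}\xi_t>z)\le8\varepsilon$.
\end{proposition}

\begin{proof}
We have $1.64\le z\le\sqrt{2\log(1/\varepsilon)}$. Hence $m\ge\max\{1,(\tau-1)/2\}\ge\tau/3$ and $(m-1)(1-\rho)\le z^{-2}\le1$.

Condition on the path up to a first exceedance of $z$ at some time $t\le m$. Then $\xi_m$ has median $\rho^{m-t}\xi_t>\rho^{m-1}z\ge z-1/z$. So the probability of an exceedance is at most $2(1-\Phi(z-1/z))$. The hazard rate $\varphi/(1-\Phi)$ is increasing, and at $z$ it is at most $z+1/z$. It follows that $1-\Phi(z-1/z)\le e^{1+1/z^2}\varepsilon\le4\varepsilon$.
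\end{proof}

\subsection{Results}

We first ask how long a trajectory must be before any finite radius can be certified.

\begin{theorem}[Wilks' formula for contractive systems]\label{thm:wilks}
For all $T\ge1$ and $\varepsilon,\rho\in(0,1)$,
\[
\inf_{\text{procedures}}\ \sup_{\text{exogenous instances}}\PP\big(R(\hat\lambda)>\varepsilon\big)=q_T(\varepsilon).
\]
The infimum is attained by $\hat\lambda_0$. For general labels, this rule fails with probability at most $q_T(\varepsilon)^{1/2}$. If $\varepsilon\le1/20$ and $\delta\le1/4$, the length $T^\star=\min\{T:q_T(\varepsilon)\le\delta\}$ satisfies
\[
\frac{\tau\log(1/\delta)}{66\,\varepsilon}\le T^\star\le\left\lceil\frac{48\,\tau\log(1/\delta)}{\varepsilon}\right\rceil .
\]
\end{theorem}

As $\rho\to0$, we have $q_T(\varepsilon)\to(1-\varepsilon)^T$, which recovers the iid formula. The exponent $1/2$ for general labels cannot be raised. Indeed, take $d=1$, $f=0$, $y_t=x_{t+1}$, and $\ell_\lambda=\ind\{\max(|x|,|y|)>\lambda\}$. Then $\hat\lambda_0$ fails with probability $(1-\varepsilon)^{(T+1)/2}$.

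The factor $\log(1/\varepsilon)$ in $\tau$ does not follow from mixing. Consider the chain that keeps its state with probability $\rho$ and otherwise redraws it from $\Pi$. It has spectral gap $1-\rho$ and mixing coefficients $\beta(k)\le\rho^k$. Yet it avoids a set of probability $\varepsilon$ for $T$ steps with probability $(1-\varepsilon)(1-(1-\rho)\varepsilon)^{T-1}$. The lower bound argument below then requires $T$ of order $\log(1/\delta)/((1-\rho)\varepsilon)$ for this chain.

\begin{proof}[Proof of Theorem~\ref{thm:wilks}]
Let $\E\psi=\varepsilon$. Apply Corollary~\ref{cor:risk}, with $\chi(r)=e^{\theta r}$ in part (a), and let $\theta\to-\infty$. This bounds $\PP(L_\psi=0)$ by $q_T(\varepsilon)$ for exogenous labels, and by $q_T(\varepsilon)^{1/2}$ in general. Proposition~\ref{prop:fixed} gives both upper bounds.

For the lower bound, fix $p\in(\varepsilon,1)$ and take the state from Example~\ref{ex:lti}. With independent $v_t\sim N(0,1)$, let
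\[
y_t=K\ind\{\xi_t>z_p\}+v_t,\qquad \ell_\lambda(x,y)=\ind\{|y|>\lambda\}.
\]
On the event $\{\max_{t\le T}\xi_t\le z_p\}$, the data do not depend on $K$, so neither does $\hat\lambda$. For every finite $\lambda$, we have $R(\lambda)\ge p\,\PP(|K+v_1|>\lambda)$, which exceeds $\varepsilon$ for large $K$. By Fatou's lemma, the supremum over $K$ of the failure probability is at least $q_T(p)$. Now let $p\downarrow\varepsilon$.

It remains to estimate $T^\star$. Proposition~\ref{prop:mgf} with $p=\varepsilon$ and $a=-1/(24\tau)$ gives $q_T(\varepsilon)\le e^{-T\varepsilon/(48\tau)}$, and hence the upper estimate.

For the lower estimate, cut time into blocks of length at most $m$. By Slepian's inequality \cite{slepian}, setting the nonnegative correlations between blocks to zero can only decrease $q_T(\varepsilon)$. Proposition~\ref{prop:cluster} then gives
\[
q_T(\varepsilon)\ge(1-8\varepsilon)^{\lceil T/m\rceil}\ge e^{-11\varepsilon(1+3T/\tau)}.
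\]
Since $11\varepsilon\le\frac12\log(1/\delta)$, the condition $q_T(\varepsilon)\le\delta$ forces $T\ge\tau\log(1/\delta)/(66\varepsilon)$.
\end{proof}

On longer trajectories, the question is how closely the risk can be matched to $\varepsilon$. A one-sided requirement would be met by the conservative rule $\hat\lambda_0$, so we ask for efficiency as well as validity. Call $\hat\lambda$ \emph{$\gamma$-accurate} if
\[
R(\hat\lambda)\le\varepsilon+\gamma\qquad\text{and}\qquad R(\lambda)\ge\varepsilon-\gamma\ \text{ for all }\lambda<\hat\lambda .
\]
When $R$ is continuous and $R(0)=1$, this means $|R(\hat\lambda)-\varepsilon|\le\gamma$.

\begin{theorem}[Minimax calibration error]\label{thm:rate}
Let $\varepsilon\le1/20$ and $\delta\le1/4$, and define $\gamma_0$ by \eqref{eq:rate}.
\begin{enumerate}
\item[(a)] Suppose $36\gamma_0<\varepsilon$. On every instance, including autonomous ones, the RCPS radius $\hat\lambda_\varepsilon$ is $36\gamma_0$-accurate with probability at least $1-\delta$.
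\item[(b)] Suppose $\gamma_0\le\varepsilon$. For every procedure, there is an exogenous instance with $f(x)=\rho x$ on which $|R(\hat\lambda)-\varepsilon|>\gamma_0/50$ with probability greater than $\delta$. On this instance, $R$ is continuous and $R(0)=1$.
\end{enumerate}
\end{theorem}

The unweighted rule of \cite{lee} is therefore minimax up to constants, jointly in $T$, $\varepsilon$, $\delta$, and $\rho$, although it does not use $\rho$. No choice of weights, adaptive or not, improves the rate. By Theorem~\ref{thm:wilks}, the condition in (a) only asks that $T$ exceed a constant multiple of $T^\star$. We have not optimized the numerical constants.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(a) Let $\E\psi=p\in(0,2\varepsilon]$. Then $\log(1/p)\ge\frac12\log(1/\varepsilon)$, so $M\le12(\tau-1)$ in Proposition~\ref{prop:mgf}. For $|\theta|\le1/(72\tau)$, the number $a=e^{2\theta}-1$ satisfies $|a|\le3|\theta|$, $a\le2\theta+4\theta^2$, and $|a|M\le1/2$. Corollary~\ref{cor:risk}(b) and Proposition~\ref{prop:mgf} give
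\[
\log\E e^{\theta T(L_\psi-p)}\le\tfrac12Tp\,(a-2\theta+2Ma^2)\le Tp\,\theta^2(2+9M)\le216\,\varepsilon\tau T\theta^2 .
\]
Take $\gamma=36\gamma_0$ and $\theta=\pm\gamma/(432\varepsilon\tau)$. By Chernoff's bound, each of the events $\{L_\psi\ge p+\gamma\}$ and $\{L_\psi\le p-\gamma\}$ has probability at most
\[
\exp\Big(-\frac{T\gamma^2}{864\,\varepsilon\tau}\Big)=\delta^{3/2}\le\delta/2 .
\]
This also holds trivially when $p=0$. Now apply the two bounds of Proposition~\ref{prop:fixed} with $\alpha=\varepsilon$, at $p=\varepsilon+\gamma$ and $p=\varepsilon-\gamma$ respectively.

(b) We hide a sign in the labels, so that it can be observed only during high excursions of one coordinate. Let $d=2n$ and $f(x)=\rho x$. After normalization, the coordinates of the state are independent copies of $\xi$, which we call $\xi^1,\zeta^1,\dots,\xi^n,\zeta^n$. Put $\gamma=\gamma_0/50$ and $\mu=\gamma_0/(16\varepsilon)\le1/16$. For an index $j\le n$ and a sign $\sigma\in\{-1,+1\}$, define
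\[
e_t=\ind\{\xi_t^j>z_\varepsilon,\ \zeta_t^j+\sigma\mu>0\},\qquad y_t=Ke_t+v_t,\qquad\ell_\lambda(x,y)=\ind\{|y|>\lambda\},
\]
with independent $v_t\sim N(0,1)$.

\emph{Step 1: an accurate radius reveals the sign.} Let $c(\lambda)=\PP(|v_1|>\lambda)$ and $c_K(\lambda)=\PP(|K+v_1|>\lambda)\ge c(\lambda)$. The risk does not depend on $j$, and it equals
\[
R_\sigma(\lambda)=c(\lambda)+\varepsilon\,\Phi(\sigma\mu)\big(c_K(\lambda)-c(\lambda)\big).
\]
Choose $K$ so that $c_K(\lambda)\ge0.96$ whenever $c(\lambda)\ge\varepsilon/4$. Suppose that $|R_{-1}(\lambda)-\varepsilon|\le\gamma$. Since $c\le R_{-1}\le c+\varepsilon/2$, we get $\varepsilon/4\le c(\lambda)\le0.06$. Hence
\[
R_{+1}(\lambda)-R_{-1}(\lambda)\ge0.9\,\varepsilon\,(2\Phi(\mu)-1)\ge0.7\,\varepsilon\mu>2\gamma .
\]
No radius is $\gamma$-accurate for both signs. A procedure thus defines a test of $\sigma$ that is correct whenever the procedure is $\gamma$-accurate.

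\emph{Step 2: the states do not help.} Draw $j$ and $\sigma$ uniformly and independently. Given $\sigma$ and $x_{1:T}$, the law of $e_{1:T}$ is the empirical distribution of $n$ iid vectors in the finite set $\{0,1\}^T$. Its expected total variation distance from their common law tends to zero as $n\to\infty$.

Up to an $o(1)$ change in the error of any test, we may therefore replace $x_{1:T}$ by an independent copy. The data are then a randomized function of
\[
S=\{t\le T:\xi_t^j>z_\varepsilon\}\qquad\text{and}\qquad(\zeta_t^j+\sigma\mu)_{t\in S},
\]
and the randomization does not depend on $\sigma$.

\emph{Step 3: each cluster carries bounded information.} The set $S=\{t_1<\dots<t_k\}$ is independent of $(\zeta^j,\sigma)$. Given $S$, we are testing the mean of a Gaussian Markov chain. The smallest average error is $\Phi(-\mu\sqrt I)$, where $I=0$ if $S$ is empty and otherwise
\[
I=1+\sum_{i=2}^k\frac{1-\rho^{t_i-t_{i-1}}}{1+\rho^{t_i-t_{i-1}}}.
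\]
The $i$th summand is at most $\min\{1,(t_i-t_{i-1})(1-\rho)\}$. Cut time into $\lceil T/m\rceil$ blocks of length at most $m$. By Proposition~\ref{prop:cluster}, each block meets $S$ with probability at most $8\varepsilon$, and it then contributes at most $1+(m-1)(1-\rho)\le2$ to $I$. Since $\gamma_0\le\varepsilon$ implies $T\ge\tau$,
\[
\E I\le16\,\varepsilon\,(1+3T/\tau)\le64\,\varepsilon T/\tau,\qquad\text{so}\qquad\mu^2\,\E I\le\tfrac14\log(1/\delta).
\]
The function $I\mapsto\Phi(-\mu\sqrt I)$ is convex and decreasing. By Jensen's inequality, the average error is at least $\Phi(-r)$, where $r=\frac12\sqrt{\log(1/\delta)}$.

Finally, $\Phi(-r)>e^{-4r^2}=\delta$. This holds at $\delta=1/4$, where $\Phi(-r)>\Phi(-0.6)>0.27$. It persists for larger $r$, since $\log\Phi(-r)+4r^2$ has derivative at least $7r-1/r>0$. For large $n$, the failure probability averaged over $(j,\sigma)$ thus exceeds $\delta$. It therefore exceeds $\delta$ for some fixed $(j,\sigma)$.
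\end{proof}

The large dimension in (b) is needed only against procedures that inspect the states. For procedures that see only the losses $\ell_\lambda(x_t,y_t)$, as RCPS does, Step 2 is unnecessary and $d=2$ suffices.

For such procedures, the lower bounds of Theorems~\ref{thm:wilks} and~\ref{thm:rate} also hold on autonomous LTI systems. Both constructions have labels of the form $f_\star(x_t)+v_t$. Append to the state a coordinate that is pure noise, and let the blackbox model predict its next value by $-f_\star(x_t)$. Thresholding the absolute error in that coordinate produces losses with the same joint law as before.

\section{Discussion}

For contractive systems with Gaussian noise, the worst case of single trajectory calibration reduces to a computation on one scalar linear system. The reduction removes the dimension and the $\log T$ factors from the bounds of \cite{lee}. It also identifies $\tau$ as the factor by which dependence inflates the sample size. This factor is unbounded as $\rho\to1$, so the iid rate cannot hold uniformly over stable systems. For a fixed system, it tends to one as $\varepsilon\to0$.

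Two questions remain open. For autonomous labels we lose a factor of two in the exponent of Theorem~\ref{thm:wilks}. That loss is necessary for $\hat\lambda_0$ as $\rho\to0$, but we do not know the exact worst case at a fixed $\rho$. In addition, Propositions~\ref{prop:smooth} and~\ref{prop:step} rely on Gaussian noise, and we do not know which other noise distributions admit a least favorable system.

\end{document}
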